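# Sharp Learning Bounds for Agnostic Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic federated learning, a model is judged by its loss under the worst mixture of $p$ source distributions, with mixture weights in a set $\Lambda$. The generalization bound of Mohri, Sivek and Suresh (2019) pays for uniformity over $\Lambda$ with a covering number. They asked for a bound improving on both this one and the bound that treats each domain separately. We give such a bound, up to universal constants, for every bounded loss and every hypothesis set. It depends on $\Lambda$ through its Rademacher width, and it can be of order $m^{-1/2}$ in the sample size $m$ when both earlier bounds are at least of order $m^{-1/4}$. We also prove matching lower bounds, which determine the best guarantee expressible through $p$, the width and the weighted Rademacher complexity. The sum of the last two is not a valid guarantee: in the worst case it must be multiplied by $\Theta(\log p/\log\log p)$, and no proper learning algorithm avoids that factor.

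## 1 Motivation

A model trained on data from $p$ groups of clients is often deployed on a population in which these groups appear in unknown proportions. Mohri, Sivek and Suresh (2019) formalized this situation as *agnostic federated learning* (AFL), where the learner minimizes the largest expected loss over mixture weights $\lambda\in\Lambda$. Guarantees for AFL must therefore hold for all hypotheses and all weights at once.

Let $\Phi(\lambda)$ be the largest gap, over the hypothesis set, between the expected and empirical losses under $\lambda$. The main theorem of that work (their Theorem 2) concerns losses in $[0,M]$ and samples of sizes $m_1,\dots,m_p$. It states that, with probability at least $1-\delta$, for all $\lambda\in\Lambda$,
$$
\Phi(\lambda)\le 2\mathfrak R(\lambda)+M\epsilon+M\|\lambda\|\sqrt{\tfrac12\log\tfrac{|\Lambda_\epsilon|}{\delta}}. \tag{1}
$$
Here $\mathfrak R$ is the weighted Rademacher complexity, $\|\lambda\|^2=\sum_k\lambda_k^2/m_k$, and $\Lambda_\epsilon$ is a smallest $\epsilon$-cover of $\Lambda$ in $\ell_1$. Their Appendix A gives a second guarantee, in which $e_k$ is the $k$th unit vector:
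$$
\Phi(\lambda)\le\sum_{k=1}^p\lambda_k\Big(2\mathfrak R(e_k)+M\sqrt{\tfrac{1}{2m_k}\log\tfrac p\delta}\Big). \tag{2}
$$
The cover in (1) can have size exponential in $p$, while (2) gains nothing from pooling the samples. The authors left open the problem of improving on both.

What does uniformity over $\Lambda$ really cost? Even for a single hypothesis, it can cost the *Rademacher width* $\mathfrak W(\Lambda)$ of the set of weights. One might thus hope for a bound of order $\mathfrak R(\lambda)+M\mathfrak W(\Lambda)$. We show that no such bound holds, and we determine what replaces it.

Our main result (Theorem 6) implies that, for any integer $L\ge1$, with probability at least $1-\delta$, for all $\lambda\in\Lambda$,
$$
\Phi(\lambda)\le C\Big(\mathfrak R_L(\lambda)+Mp^{\frac1{2L}}\,\mathfrak W(\Lambda)+M\|\lambda\|\sqrt{\log\tfrac e\delta}\Big).
$$
The term $\mathfrak R_L$ is the complexity obtained when the domains are split into $L$ groups, each using its own hypothesis. It equals the complexity term of (1) for $L=1$ and that of (2) for $L=p$. Already for $L=\lceil\log p\rceil$, the factor in front of the width is constant. The full theorem implies both (1) and (2) up to constants, and it can be polynomially smaller than both.

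Writing $r=\sup_{\lambda\in\Lambda}\mathfrak R(\lambda)$ and $w=M\mathfrak W(\Lambda)$, and optimizing $L$, gives the rate
$$
\Psi_p(r,w)=r+w+\frac{r\log p}{\log\big(2+\frac{r\log p}{w}\big)}.
$$
We prove that this rate is optimal. Whenever it exceeds a large constant multiple of $r+w$, our lower bound also applies to the excess risk of every algorithm that returns a member of the hypothesis set.

We review earlier work in Section 2 and define our complexity measures in Section 3. The upper bounds are proven in Section 4 and the lower bounds in Section 5. Section 6 treats VC classes.

## 2 Related work

Bounds for one fixed mixture weight are standard in multiple-source adaptation (Blitzer et al., 2007; Konstantinov and Lampert, 2019). The analysis behind (1) has been carried over to personalization (Mansour et al., 2020), relative fairness (Nakakita et al., 2024) and policy learning (Carranza and Athey, 2024). Recent weight-uniform bounds for decentralized learning (Tharakan and Fischione, 2026) and nonstationary data (Brock and Nagler, 2026) also rely on covering arguments. In on-demand multi-distribution learning (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024), near-optimal sample complexities are known for the full simplex when the learner chooses which domains to sample. In our setting, the sample sizes are given and $\Lambda$ is arbitrary.

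The closest general results are the chain rules of Maurer (2014) for Gaussian processes and of Chu and Raginsky (2023) for Bernoulli processes. Applied to AFL, they also replace the cover by a width. However, Maurer's bound contains a term of order at least
$$
\operatorname{diam}(\Lambda)\sup_{\lambda\ne\lambda'\in\Lambda}\frac{\mathfrak R(\lambda-\lambda')}{\|\lambda-\lambda'\|}, \tag{3}
$$
and that of Chu and Raginsky contains the analogous term for an auxiliary set. This term is well behaved for VC classes. In general it can be polynomially larger than the true gap (Section 4.3). Our bounds have no such term.

We borrow several techniques. Chaining a process of suprema, with concentration applied to each link, is Maurer's approach. Chu and Raginsky combine it with the decomposition theorem of Bednorz and Latała (2014). Choosing the chain by penalized minimization, and the telescoping argument in Step 2 of our main proof, adapt the interpolation method of van Handel (2018, Lemma 4.5). The norm $\theta_s$ below is the interpolation norm used for Rademacher sums by Montgomery-Smith (1990). Our lower bound uses graphs of polynomials as sets with small intersections, as in Nisan and Wigderson (1994). The new ingredients are the complexity $\mathfrak R_L$, the argument that charges all the links to one multiple of it, and the multilevel construction of Section 5.

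## 3 Learning scenario

Throughout, $p\ge2$, logarithms are natural unless indicated, and $C,c>0$ denote universal constants whose values may change. All suprema are assumed measurable.

### 3.1 Agnostic federated learning

For each $k\in[p]$, the learner observes $m_k$ i.i.d. points $z_{k,i}=(x_{k,i},y_{k,i})$ from a distribution $\mathcal D_k$. The $p$ samples are independent, and $m=\sum_km_k$. Hypotheses $h\in\mathcal H$ map inputs to distributions over labels. The loss $\ell$ takes values in $[0,M]$, and $\mathcal G=\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H\}$.

Let $\mathcal L_k(h)$ and $\widehat{\mathcal L}_k(h)$ be the expected and empirical losses on domain $k$. For a nonempty subset $\Lambda$ of the simplex $\Delta_p$, the agnostic risk is $\mathcal L_\Lambda(h)=\sup_{\lambda\in\Lambda}\sum_k\lambda_k\mathcal L_k(h)$, and $\widehat{\mathcal L}_\Lambda$ is its empirical counterpart.

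We will need signed weights. For $u\in\mathbb R^p$, let
$$
\Phi(u)=\sup_{h\in\mathcal H}\sum_{k=1}^pu_k\big(\mathcal L_k(h)-\widehat{\mathcal L}_k(h)\big),\qquad \|u\|=\Big(\sum_{k=1}^p\frac{u_k^2}{m_k}\Big)^{1/2}.
$$
The function $\Phi$ is subadditive and positively homogeneous, and $|\Phi(u)|\le M\|u\|_1$. For $\lambda\in\Delta_p$, the quantity $m\|\lambda\|^2$ is the *skewness* of Mohri et al. (2019). We write $\varsigma(\Lambda)=\sup_{\lambda\in\Lambda}\|\lambda\|$. Distances and diameters in $\mathbb R^p$ refer to $\|\cdot\|$, and inequalities between vectors are coordinatewise.

### 3.2 Complexity measures

Let $\sigma_{k,i}$ be independent uniform signs. The weighted Rademacher complexity and the Rademacher width are
$$
\mathfrak R(u)=\mathbb E\sup_{g\in\mathcal G}\sum_{k=1}^p\frac{u_k}{m_k}\sum_{i=1}^{m_k}\sigma_{k,i}\,g(z_{k,i}),\qquad
\mathfrak W(\Lambda)=\mathbb E\sup_{\lambda\in\Lambda}\sum_{k=1}^p\frac{\lambda_k}{m_k}\sum_{i=1}^{m_k}\sigma_{k,i}.
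$$
We put $\mathfrak R(\Lambda)=\sup_{\lambda\in\Lambda}\mathfrak R(\lambda)$. The width depends only on $\Lambda$ and the sample sizes. We define the *$L$-group complexity* by
$$
\mathfrak R_L(u)=\max_{I_1,\dots,I_L}\sum_{j=1}^L\mathfrak R(u1_{I_j}).
$$
The maximum is over partitions of $[p]$ into $L$ possibly empty sets, and $u1_I$ is $u$ with the coordinates outside $I$ set to zero.

Both $\mathfrak R(\Lambda)$ and $\mathfrak W(\Lambda)$ are unavoidable, whatever $\Lambda$ and the sample sizes are.

**Proposition 1.** *Let $\mathcal H$ be any set of $\{\pm1\}$-valued classifiers, with the zero-one loss. If the labels are uniform and independent of the inputs, then*
$$
\mathbb E\sup_{\lambda\in\Lambda}\Phi(\lambda)\ge\max\{\mathfrak R(\Lambda),\tfrac12\mathfrak W(\Lambda)\}.
$$

*Proof.* The loss is $(1-yh(x))/2$, so $\Phi(\lambda)=\frac12\sup_h\sum_k\frac{\lambda_k}{m_k}\sum_iy_{k,i}h(x_{k,i})$. The variables $-\sigma_{k,i}y_{k,i}$ are also uniform signs independent of the inputs, so $\mathbb E\Phi(\lambda)=\mathfrak R(\lambda)$. For a fixed $h$, the variables $y_{k,i}h(x_{k,i})$ are independent uniform signs, which gives the second bound. ∎

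## 4 Learning bounds

In Sections 4.1 and 4.2, $\Lambda$ may be any nonempty bounded subset of $\mathbb R_+^p$. For $\epsilon\ge0$, let
$$
D_\epsilon=\min\{p,\log|\Lambda_\epsilon|\},
$$
where $\Lambda_0=\Lambda$ may be infinite.

### 4.1 Preliminary lemmas

We take $M=1$ in this subsection. The key property of $\mathfrak R_L$ is the approximate superadditivity in part (b) below.

**Lemma 2.** *(a) $\mathfrak R_L$ is a seminorm, and $|u|\le|v|$ implies $\mathfrak R_L(u)\le\mathfrak R_L(v)$. Moreover,*
$$
\mathfrak R(u)\le\mathfrak R_L(u)\le\min\Big\{L\,\mathfrak R(u),\ \sum_k|u_k|\,\mathfrak R(e_k)\Big\}\le\|u\|_1.
$$
*(b) If $0\le v\le x$, then $\mathfrak R(x-v)+\mathfrak R_L(v)\le(1+\frac1L)\,\mathfrak R_L(x)$.*

*Proof.* (a) $\mathfrak R$ is subadditive and positively homogeneous. By the symmetry of the $\sigma_{k,i}$, it is invariant under sign changes of coordinates, so it is a seminorm. If $|u|\le|v|$, then $u$ is a convex combination of sign changes of $v$, and so $\mathfrak R(u)\le\mathfrak R(v)$. Both properties pass to $\mathfrak R_L$. The displayed inequalities follow from the trivial partition, monotonicity, the triangle inequality and $\mathfrak R(e_k)\le1$.

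(b) Let $I$ be a random set containing each $k$ with probability $v_k/x_k$, read as $0$ if $x_k=0$. Then $\mathbb E[x1_I]=v$. By Jensen's inequality,
$$
\mathfrak R(x-v)+\mathfrak R_L(v)\le\mathbb E\big[\mathfrak R(x1_{I^c})+\mathfrak R_L(x1_I)\big]\le\mathfrak R_{L+1}(x).
$$
In a partition attaining $\mathfrak R_{L+1}(x)$, merge the set of smallest contribution into another set. By monotonicity, this shows that $\mathfrak R_L(x)\ge\frac L{L+1}\mathfrak R_{L+1}(x)$. ∎

For $s>0$, define the norms
$$
\theta_s(u)=\min_{v\in\mathbb R^p}\big(\|u-v\|_1+s\|v\|\big),\qquad \mathcal N_s(u)=2\mathfrak R(u)+\theta_s(u).
$$
They satisfy $\theta_s(u)\le\min\{\|u\|_1,s\|u\|\}$ and $\mathcal N_s(u)\le3\|u\|_1$.

**Lemma 3.** *(a) For each fixed $u\in\mathbb R^p$, $\ \mathbb P[\Phi(u)>\mathcal N_s(u)]\le e^{-2s^2}$.*

*(b) Let $P\subset\mathbb R^p$ be finite and nonempty. With probability at least $1-|P|e^{2D_\epsilon-2s^2}$, for all $\lambda\in\Lambda$ and $\pi\in P$,*
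$$
\Phi(\lambda-\pi)\le2\mathcal N_s(\lambda-\pi)+4\epsilon .
$$

*Proof.* (a) Let $v$ attain $\theta_s(u)$. Projecting each $v_k$ onto the segment between $0$ and $u_k$ increases neither term, so we may assume $|v|\le|u|$. Symmetrization gives $\mathbb E\Phi(v)\le2\mathfrak R(v)\le2\mathfrak R(u)$.

Changing $z_{k,i}$ changes $\Phi(v)$ by at most $|v_k|/m_k$, and the squares of these numbers sum to $\|v\|^2$. By McDiarmid's inequality, $\Phi(v)\le2\mathfrak R(u)+s\|v\|$ with probability at least $1-e^{-2s^2}$. Finally, $\Phi(u)\le\Phi(v)+\|u-v\|_1$.

(b) Suppose first that $D_\epsilon=\log|\Lambda_\epsilon|$. Apply (a) to all vectors $\lambda'-\pi$ with $\lambda'\in\Lambda_\epsilon$ and $\pi\in P$. If $\|\lambda-\lambda'\|_1\le\epsilon$, then
$$
\Phi(\lambda-\pi)\le\mathcal N_s(\lambda'-\pi)+\epsilon\le\mathcal N_s(\lambda-\pi)+4\epsilon .
$$
Suppose now that $D_\epsilon=p$. The unit sphere of $\mathcal N_s$ has a $\frac12$-net, for that norm, of size at most $5^p\le e^{2p}$. By (a), $\Phi\le1$ on the net with the required probability. On that event, the maximum $b$ of $\Phi$ over the unit ball satisfies $b\le1+b/2$, by subadditivity and homogeneity. Hence $\Phi\le2\mathcal N_s$ on all of $\mathbb R^p$. ∎

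The next statement combines Theorem 1.1 of Bednorz and Latała (2014) with the majorizing measure theorem (Talagrand, 2014, Chapter 2). A sequence of partitions $(\mathcal A_n)_{n\ge0}$ is *admissible* if each one refines the previous one and $|\mathcal A_n|\le2^{2^n}$. The cell of $\mathcal A_n$ containing $x$ is denoted by $A_n(x)$.

**Theorem 4 (Bednorz–Latała; Talagrand).** *There is a universal constant $C_0$ with the following property. Let $T\subset\mathbb R^m$ be nonempty and bounded, and let $b(T)=\mathbb E\sup_{x\in T}\sum_i\sigma_ix_i$. There are sets $T_1,T_2$ with $T\subseteq T_1+T_2$ and an admissible sequence of partitions of $T_2$ such that*
$$
\sup_{x\in T_1}\|x\|_1\le C_0b(T),\qquad\sup_{x\in T_2}\sum_{n\ge0}2^{n/2}\operatorname{diam}_{\ell_2}A_n(x)\le C_0b(T).
$$

**Lemma 5.** *There are a map $\tau:\Lambda\to\mathbb R_+^p$ and an admissible sequence of partitions of $\Lambda$ such that, for all $\lambda\in\Lambda$,*
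$$
\|\lambda-\tau(\lambda)\|_1\le C_0\mathfrak W(\Lambda),\qquad\sum_{n\ge0}2^{n/2}\operatorname{diam}\tau(A_n(\lambda))\le C_0\mathfrak W(\Lambda).
$$

*Proof.* Define $U:\mathbb R^p\to\mathbb R^m$ by $(Uu)_{k,i}=u_k/m_k$, and $S:\mathbb R^m\to\mathbb R^p$ by $(Sx)_k=\sum_ix_{k,i}$. Then $SU$ is the identity and $\|Sx\|_1\le\|x\|_1$. By the Cauchy–Schwarz inequality, $\|Sx\|\le\|x\|_2$.

Apply Theorem 4 to $T=U\Lambda$, for which $b(T)=\mathfrak W(\Lambda)$. For each $\lambda$, fix a decomposition $U\lambda=x_1(\lambda)+x_2(\lambda)$ with $x_i(\lambda)\in T_i$. Let $\tau(\lambda)$ be the positive part of $Sx_2(\lambda)$, and pull the partitions of $T_2$ back to $\Lambda$ through $x_2$. Taking positive parts fixes $\lambda$ and is a contraction for both norms, so both inequalities follow. ∎

### 4.2 Main guarantee

**Theorem 6.** *Fix $\epsilon\ge0$, $t\ge1$ and an integer $L\ge1$. Let $\kappa=(D_\epsilon/t)^{1/(2L)}$ if $D_\epsilon>t$, and let $\kappa=0$ otherwise. With probability at least $1-e^{-t}$, for all $h\in\mathcal H$ and $\lambda\in\Lambda$,*
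$$
\sum_{k=1}^p\lambda_k\mathcal L_k(h)\le\sum_{k=1}^p\lambda_k\widehat{\mathcal L}_k(h)+34\,\mathfrak R_L(\lambda)+CM\kappa\,\mathfrak W(\Lambda)+4M\epsilon+3M\|\lambda\|\sqrt t .
$$
*One may always take $\epsilon=0$, and $\kappa\le p^{1/(2L)}$ in all cases.*

*Proof.* By scaling, assume $M=1$. If $D_\epsilon\le t$, the claim follows from Lemma 3(b) with $P=\{0\}$ and $s=\frac32\sqrt t$.

Assume now that $D_\epsilon>t$. Write $\rho=\mathfrak R_L$, $W=C_0\mathfrak W(\Lambda)$ and $K=2\kappa\ge2$. Take $\tau$ and $(\mathcal A_n)$ from Lemma 5. For $0\le j\le L$, set
$$
s_j=2K^j\sqrt t,\qquad n_j=\lfloor\log_2(K^{2j}t)\rfloor .
$$
The integers $n_j$ are nonnegative and strictly increasing, and
$$
|\mathcal A_{n_j}|\le e^{s_j^2/4},\qquad s_j\le3\cdot2^{n_j/2},\qquad s_L^2\ge4D_\epsilon .
$$

*Step 1: the chain.* For $0\le j<L$ and each cell $A\in\mathcal A_{n_j}$, fix a minimizer over $\mathbb R_+^p$ of
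$$
x\mapsto\rho(x)+s_{j+1}\operatorname{dist}(x,\tau(A)). \tag{4}
$$
A minimizer exists because this function is continuous and coercive. It does not depend on the sample. Given $\lambda$, let $\pi_j$ be the minimizer attached to $A_{n_j}(\lambda)$. Then $\lambda=\sum_{j=0}^Lu_j$, where
$$
u_0=\pi_0,\qquad u_j=\pi_j-\pi_{j-1}\quad(0<j<L),\qquad u_L=\lambda-\pi_{L-1}.
$$
The partitions are nested, so for $j<L$ each of $u_j$ and $\pi_j$ takes at most $e^{s_j^2/4}$ values as $\lambda$ varies. Apply Lemma 3(a) with $s=s_j$ to all values of $u_j$. Apply Lemma 3(b) with $s=s_L$ to the set of values of $\pi_{L-1}$. The total failure probability is at most
$$
\sum_{j=0}^Le^{-s_j^2}\le\sum_{j\ge0}e^{-4^{j+1}t}\le e^{-t}.
$$
Outside the failure event, subadditivity gives, for all $\lambda\in\Lambda$,
$$
\Phi(\lambda)\le\sum_{j=0}^{L-1}\mathcal N_{s_j}(u_j)+2\mathcal N_{s_L}(u_L)+4\epsilon . \tag{5}
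$$
The remaining steps are deterministic. Fix $\lambda$ and put $\mu=\tau(\lambda)$.

*Step 2: the lengths of the links.* Let $Y_j=\tau(A_{n_j}(\lambda))$. These sets decrease with $j$ and contain $\mu$. Let $d_j=\operatorname{dist}(\pi_j,Y_j)$, and let $V_j=\rho(\pi_j)+s_{j+1}d_j$ be the minimum value of (4). Evaluating (4) at $\mu$ gives
$$
\rho(\pi_j)\le V_j\le\rho(\mu). \tag{6}
$$
For $j\ge1$, evaluating the objective of level $j-1$ at $\pi_j$ gives
$$
V_{j-1}\le\rho(\pi_j)+s_jd_j\le V_j-\tfrac12s_{j+1}d_j .
$$
Also, $\frac12s_1d_0\le V_0$. Summing these inequalities yields $\sum_{j<L}s_{j+1}d_j\le2\rho(\mu)$.

We have $\|\pi_j-\mu\|\le d_j+\operatorname{diam}Y_j$ and $s_{j+1}\le3K2^{n_j/2}$. Lemma 5 therefore implies
$$
\Gamma:=\sum_{j=0}^{L-1}s_{j+1}\|\pi_j-\mu\|\le2\rho(\mu)+3KW. \tag{7}
$$
By the triangle inequality and $s_j\le s_{j+1}/2$,
$$
\sum_{j=1}^{L-1}\theta_{s_j}(u_j)\le\sum_{j=1}^{L-1}s_j\|u_j\|\le\tfrac32\Gamma. \tag{8}
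$$

*Step 3: the complexities of the links.* Fix $0<j<L$, and let $v$ be the coordinatewise minimum of $\pi_j$ and $\pi_{j-1}$. Since $\pi_{j-1}$ minimizes (4) at level $j-1$,
$$
\rho(v)\ge\rho(\pi_{j-1})-s_j\|\pi_{j-1}-v\|\ge\rho(\pi_{j-1})-s_j\|u_j\|.
$$
Two applications of Lemma 2(b), followed by this inequality and (6), give
$$
\begin{aligned}
\mathfrak R(u_j)&\le\mathfrak R(\pi_j-v)+\mathfrak R(\pi_{j-1}-v)\\
&\le(1+\tfrac1L)\big(\rho(\pi_j)+\rho(\pi_{j-1})\big)-2\rho(v)\\
&\le\rho(\pi_j)-\rho(\pi_{j-1})+2s_j\|u_j\|+\tfrac2L\rho(\mu).
\end{aligned}
$$
The differences telescope. Using $\mathfrak R(u_0)\le\rho(\pi_0)$, (6) and (8), we obtain
$$
\sum_{j=0}^{L-1}\mathfrak R(u_j)\le3\rho(\mu)+3\Gamma. \tag{9}
$$

*Step 4: the two ends.* Since $\|\lambda-\mu\|_1\le W$, the triangle inequality for $\theta_s$ gives
$$
\theta_{s_0}(u_0)\le\theta_{s_0}(\lambda)+W+\tfrac12\Gamma,\qquad\theta_{s_L}(u_L)\le W+\Gamma. \tag{10}
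$$
By (6), we also have $\mathfrak R(u_L)\le\rho(\lambda)+\rho(\mu)$. Substituting this and (8)–(10) into (5),
$$
\Phi(\lambda)\le4\rho(\lambda)+10\rho(\mu)+10\Gamma+3W+2\|\lambda\|\sqrt t+4\epsilon .
$$
Finally, use (7) and $\rho(\mu)\le\rho(\lambda)+W$ to get
$$
\Phi(\lambda)\le34\rho(\lambda)+(33+30K)W+2\|\lambda\|\sqrt t+4\epsilon .
$$
Since $K=2\kappa$ and $\kappa>1$, the theorem holds with $C=93C_0$. ∎

### 4.3 Comparison with earlier guarantees

From now on, $\Lambda\subseteq\Delta_p$. The choice $L=1$, $t=\log(e|\Lambda_\epsilon|/\delta)$ makes $\kappa=0$ and recovers (1) up to constants, for $\delta\le\frac12$. Another choice of parameters improves (2).

**Corollary 7.** *Let $L=\lceil\log p\rceil$. With probability at least $1-\delta$, for all $\lambda\in\Delta_p$,*
$$
\Phi(\lambda)\le34\,\mathfrak R_L(\lambda)+CM\sqrt{\log p}\sum_{k=1}^p\frac{\lambda_k}{\sqrt{m_k}}+3M\|\lambda\|\sqrt{\log\tfrac e\delta}.
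$$

*Proof.* Let $\beta(\lambda)=\sum_k\lambda_k/\sqrt{m_k}$ and $T=\{\lambda/\beta(\lambda):\lambda\in\Delta_p\}$. By Massart's lemma,
$$
\mathfrak W(T)\le\mathbb E\max_k\frac1{\sqrt{m_k}}\sum_i\sigma_{k,i}\le\sqrt{2\log p}.
$$
Apply Theorem 6 to $T$ with $\epsilon=0$ and $t=\log(e/\delta)$, so that $\kappa\le\sqrt e$. Then multiply through by $\beta(\lambda)$. ∎

Since $\mathfrak R_L(\lambda)\le\sum_k\lambda_k\mathfrak R(e_k)$ and $\|\lambda\|\le\beta(\lambda)$, this bound is at most a constant times (2), for every $\lambda$.

The gain from Theorem 6 can be polynomial. Take $p$ even, $m_k=p$ for all $k$, $M=1$ and $\delta$ fixed, so that $m=p^2$. Let $\bar u$ be the uniform weight, and let
$$
\Lambda=\Big\{\bar u+p^{-3/2}\omega:\ \omega\in\{\pm1\}^p,\ \textstyle\sum_k\omega_k=0\Big\}\cup\big\{\bar u+p^{-1/2}(e_1-\bar u)\big\}.
$$
Let $\mathcal G$ be a $\{0,1\}$-valued class whose members agree on the first $p-1$ domains, and which shatters almost every sample from domain $p$. For $\lambda\in\Lambda$, we then have $\mathfrak R_L(\lambda)=\lambda_p/2\le1/p$ and $\|\lambda\|\le\sqrt2/p$. Also, $\mathfrak W(\Lambda)\le2/p$. Theorem 6 with $L=\lceil\log p\rceil$ gives $O(m^{-1/2})$. Each earlier bound is $\Omega(p^{-1/2})=\Omega(m^{-1/4})$:

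- In (1), either $\epsilon\ge p^{-1/2}/4$, or the sign vectors covered by one ball are within Hamming distance $p/4$ of each other. In the second case, $\log|\Lambda_\epsilon|=\Omega(p)$, while $\|\lambda\|\ge1/p$.
- In (2), $\sum_k\lambda_k/\sqrt{m_k}=p^{-1/2}$.
- In (3), the diameter is $\Omega(1/p)$, and the direction $e_p-e_1$ gives the ratio $\sqrt{p/8}$.

### 4.4 Guarantee for the agnostic risk

**Corollary 8.** *Let $r\ge\mathfrak R(\Lambda)$ and $w\ge M\mathfrak W(\Lambda)$, with $w>0$. With probability at least $1-\delta$,*
$$
\sup_{\lambda\in\Lambda}\Phi(\lambda)\le C\Big(\Psi_p(r,w)+M\varsigma(\Lambda)\sqrt{\log\tfrac e\delta}\Big).
$$
*The same bound holds for the excess risk $\mathcal L_\Lambda(\hat h)-\inf_{h\in\mathcal H}\mathcal L_\Lambda(h)$ of any minimizer $\hat h$ of $\widehat{\mathcal L}_\Lambda$.*

*Proof.* Let $\alpha=r\log p/w$ and $L=\lceil\log p/\log(2+\alpha)\rceil$. Then $\mathfrak R_L(\lambda)\le Lr\le\Psi_p(r,w)$. Since $\log x\le\sqrt x$,
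$$
p^{1/(2L)}w\le w\sqrt{2+\alpha}\le\frac{w(2+\alpha)}{\log(2+\alpha)}\le3\Psi_p(r,w).
$$
Theorem 6 with $\epsilon=0$ gives the first claim. The excess risk is at most $\sup_\lambda\Phi(\lambda)$ plus the same quantity for the loss $M-\ell$. That loss has the same weighted Rademacher complexity, so a union bound gives the second claim. ∎

## 5 Lower bounds

We now show that the third term of $\Psi_p$ is necessary. Throughout this section, $M=1$.

The construction arranges the domains in $J$ levels. The predictions of a hypothesis on the earlier levels determine the domains on which it is active at the next level. Under one fixed weight, a hypothesis can fit the noise on essentially one level only. If the weight may follow the hypothesis, the noise can be fitted on all $J$ levels.

**Theorem 9.** *Let $J,n\ge1$ be integers, let $K\ge2$ be a power of two, and let $p\ge K^{7J}$. Take $m_k=n$ for all $k$. There are a convex loss with values in $[0,1]$, a finite set $\mathcal H$ and a set $\Lambda\subseteq\Delta_p$ for which the following hold, where each $\mathcal D_k$ ranges over the distributions on $\{k\}\times\{\pm1\}$.*

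*(a) For all such distributions,*
$$
\mathfrak R(\Lambda)\le\frac8{J\sqrt n},\qquad\mathfrak W(\Lambda)\le\frac2{K\sqrt n},\qquad\varsigma(\Lambda)\le\frac2{JK\sqrt n}.
$$
*(b) For uniform labels, $\sup_{\lambda\in\Lambda}\Phi(\lambda)\ge\frac1{8\sqrt n}$ with probability at least $\frac12$.*

*(c) For every, possibly randomized, algorithm returning $\hat h\in\mathcal H$, there are distributions such that*
$$
\mathbb E\,\mathcal L_\Lambda(\hat h)-\min_{h\in\mathcal H}\mathcal L_\Lambda(h)\ge\frac1{24\sqrt n}.
$$

*Proof.* Let $N_j=K^{2j}$, $q=K^{2J}$ and $\nu=\lceil\log_2J\rceil$. We will use
$$
\sum_{i<j}N_i\le\frac{N_j}{K^2-1}\le\frac{N_j}3,\qquad\sum_{j\ge1}N_j^{-1/2}\le1 .
$$
Identify $[N_j]$ with a subset of the field $\mathbb F_q$. The domains of level $j\in[J]$ are the triples $(j,a,b)$ with $a\in[N_j]$ and $b\in\mathbb F_q^2$. There are at most $\frac43q^3\le p$ such triples in total. Any remaining domains get weight zero.

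Hypotheses are indexed by $h=(h_1,\dots,h_J)$ with $h_j\in\{\pm1\}^{N_j}$. Write $h_{<j}=(h_1,\dots,h_{j-1})$, which is empty for $j\le1$. There are at most $2^{N_j/3}\le q^{N_j/J}$ prefixes $h_{<j}$. There are at most $2^{N_j/J}\le q^{N_j/J^2}$ prefixes $h_{<j-\nu}$.

For any real $x\ge0$, there are at least $q^x$ polynomials over $\mathbb F_q$ of degree at most $x$. We can therefore fix, for each $j$, two injective encodings:

- of $h_{<j}$ by a polynomial $P_j^h$ of degree at most $N_j/J$;
- of $h_{<j-\nu}$ by a polynomial $Q_j^h$ of degree at most $N_j/J^2$.

The active domains of $h$ at level $j$ are
$$
B_j(h)=\big\{\big(j,a,(P^h_j(a),Q^h_j(a))\big):a\in[N_j]\big\}.
$$
This set has $N_j$ elements and depends only on $h_{<j}$. If $h$ and $h'$ first differ at level $i$, counting roots of polynomials gives
$$
|B_j(h)\cap B_j(h')|\le\begin{cases}N_j/J&\text{if }j>i,\\ N_j/J^2&\text{if }j>i+\nu.\end{cases} \tag{11}
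$$

On an input $k=(j,a,b)\in B_j(h)$, the hypothesis $h$ puts all its mass on the label $h[k]:=h_{j,a}$. On every other input it returns the uniform distribution. The loss is $\ell(h(x),y)=\max\{0,1-2h(x)_y\}$, where $h(x)_y$ is the probability assigned to $y$. This equals the zero-one loss on active domains and vanishes elsewhere.

Finally, let $\lambda^h$ give weight $1/(JN_j)$ to each domain in $B_j(h)$, for each $j$. Set $\Lambda=\{\lambda^h:h\in\mathcal H\}$.

*Proof of (a).* First, $\|\lambda^h\|^2=\frac1{J^2n}\sum_jN_j^{-1}\le\frac4{3J^2K^2n}$.

Next, $B_j(h)$ takes at most $2^{N_j/(K^2-1)}\le e^{N_j/K^2}$ values. By Massart's lemma, level $j$ contributes to $\mathfrak W(\Lambda)$ at most
$$
\frac{\sqrt{2N_j/K^2}}{J\sqrt{N_jn}}=\frac{\sqrt2}{JK\sqrt n}.
$$
Summing over $j$ gives the bound on the width.

To bound $\mathfrak R(\lambda^{h'})$ for a fixed $h'$, define
$$
\xi_k(y)=\frac1n\sum_{l=1}^n\sigma_{k,l}1_{y_{k,l}\ne y},\qquad\zeta_k=\xi_k(1)^2+\xi_k(-1)^2 .
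$$
Given the labels, $\xi_k(1)$ and $\xi_k(-1)$ are independent Rademacher sums whose variances add up to $1/n$. Thus $\mathbb E\zeta_k=1/n$ and $\mathbb E\zeta_k^2\le3/n^2$. Let
$$
T_j=\frac1{N_j}\sum_{k\in B_j(h')}\xi_k(h'[k]),\qquad Z_j=\Big(\frac1{N_j}\sum_{k\in B_j(h')}\zeta_k\Big)^{1/2}.
$$
By independence across domains,
$$
\sum_j\mathbb E|T_j|\le\sum_j\frac1{\sqrt{nN_j}}\le\frac1{\sqrt n},\qquad
\mathbb E\max_jZ_j^2\le\frac1n+\sum_j\sqrt{\operatorname{Var}(Z_j^2)}\le\frac{1+\sqrt2}n .
$$
The Rademacher sum of a hypothesis $h$ under the weight $\lambda^{h'}$ is
$$
\frac1J\sum_{j=1}^J\bigg[\frac1{N_j}\sum_{k\in B_j(h)\cap B_j(h')}\xi_k(h[k])\bigg].
$$
Let $i$ be the first level at which $h$ and $h'$ differ, with $i=J+1$ if $h=h'$. For $j<i$, the bracket equals $T_j$. For $j\ge i$, the Cauchy–Schwarz inequality bounds it by $Z_j\sqrt{|B_j(h)\cap B_j(h')|/N_j}$. By (11), these square roots sum to at most $1+\nu/\sqrt J+1\le4$. Hence
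$$
\mathfrak R(\lambda^{h'})\le\frac1J\,\mathbb E\Big[\sum_j|T_j|+4\max_jZ_j\Big]\le\frac8{J\sqrt n}.
$$

*Proof of (b).* Let $\bar y_k$ be the average label in domain $k$. Build $h$ level by level, taking $h[k]$ to be the sign of $\bar y_k$ for each $k\in B_j(h)$, with ties broken in a fixed way. Then $\Phi(\lambda^h)\ge X/2$, where $X=\sum_k\lambda_k^h|\bar y_k|$.

The set $B_j(h)$ depends only on the data of lower levels, so the selected averages are i.i.d. Each satisfies $\mathbb E\bar y_k^2=1/n$ and, by Khintchine's inequality, $\mathbb E|\bar y_k|\ge1/\sqrt{2n}$. Since $\sum_k(\lambda^h_k)^2\le\frac13$, we get $\mathbb EX\ge1/\sqrt{2n}$ and $\operatorname{Var}X\le1/(6n)$. By Cantelli's inequality, with probability at least $\frac12$,
$$
X\ge\frac1{\sqrt{2n}}-\frac1{\sqrt{6n}}\ge\frac1{4\sqrt n}.
$$

*Proof of (c).* We average over random label biases, as in Assouad's method. Draw independent uniform signs $\omega_k$. Give the labels of domain $k$ mean $\gamma\omega_k$, where $\gamma=1/(4\sqrt n)$.

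The loss of $h$ vanishes outside its active domains. On those domains, $\lambda^{h'}_k\le\lambda^h_k$ for every $h'$. Therefore
$$
\mathcal L_\Lambda(h)=\frac12-\frac\gamma2\sum_k\lambda_k^h\,\omega_k\,h[k].
$$
Choosing $h[k]=\omega_k$ level by level shows that the minimum over $\mathcal H$ is $(1-\gamma)/2$.

Let $\eta_k$ be the conditional mean of $\omega_k$ given the data. The variables $|\eta_k|$ are i.i.d. with values in $[0,1]$. Their mean is the total variation distance between the two possible laws of the $k$th sample. The relative entropy between these laws is $n\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{2n\gamma^2}{1-\gamma}\le\frac16$. By Pinsker's inequality, $\mathbb E|\eta_k|\le1/\sqrt{12}$.

There are at most $2^{N_j/3}$ sets $B_j(h)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$
\mathbb E\max_h\frac1{N_j}\sum_{k\in B_j(h)}|\eta_k|\le\frac1{\sqrt{12}}+\sqrt{\frac{\log2}6}<\frac23 .
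$$
Conditioning on the data and on the randomness of the algorithm, we deduce that $\mathbb E\sum_k\lambda_k^{\hat h}\omega_k\hat h[k]\le\frac23$. The expected excess risk is thus at least $\gamma/6$ on average over $\omega$, and hence for some $\omega$. ∎

The next result shows that Corollary 8 is optimal and that a factor $p^{\Omega(1/L)}$ is necessary in Theorem 6.

**Corollary 10.** *(a) Let $r,w>0$ and $\alpha=r\log p/w$. Assume that $\alpha\ge1$, $(2+\alpha)^{14}\le p$ and $\Psi_p(r,w)\le1$. There is a problem with $p$ domains such that*
$$
\mathfrak R(\Lambda)\le r,\qquad\mathfrak W(\Lambda)\le w,\qquad\varsigma(\Lambda)\le\min\{r,w\},
$$
*and for which the lower bounds in Theorem 9(b) and (c) are both at least $c\,\Psi_p(r,w)$.*

*(b) Let $A\ge1$, $J=\lceil128AL\rceil$ and $p\ge2^{7J}$. Suppose that, in every problem with $p$ domains, with probability greater than $\frac12$,*
$$
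\sup_{\lambda\in\Lambda}\Phi(\lambda)\le A\sup_{\lambda\in\Lambda}\mathfrak R_L(\lambda)+B\big(\mathfrak W(\Lambda)+\varsigma(\Lambda)\big).
$$
*Then $B\ge p^{1/(7J)}/128$.*

*Proof.* (a) Choose a power of two $K$ with $2+\alpha\le K\le(2+\alpha)^2$. Let $J=\lfloor\log p/(7\log K)\rfloor$, which is at least $1$. Then $J\ge\log p/(28\log(2+\alpha))$. Since $\log(2+\alpha)\le2\alpha$, we also have $w\le2r\log p/\log(2+\alpha)$. It follows that
$$
Jr\le\Psi_p(r,w)\le85Jr .
$$
Take $n=\lceil(8/(Jr))^2\rceil$. As $Jr\le1$, we have $Jr/9\le1/\sqrt n\le Jr/8$. Theorem 9(a) gives $\mathfrak R(\Lambda)\le r$, $\ \mathfrak W(\Lambda)\le Jr/(4K)\le r\log p/\alpha=w$, and $\varsigma(\Lambda)\le r/(4K)\le\min\{r,w\}$. Both lower bounds are at least $Jr/216$.

(b) Let $K$ be the largest power of two with $K^{7J}\le p$. Theorem 9 and the inequality $\mathfrak R_L\le L\mathfrak R$ give
$$
\frac18\le\frac{8AL}J+\frac{4B}K\le\frac1{16}+\frac{4B}K .
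$$
Hence $B\ge K/64\ge p^{1/(7J)}/128$. ∎

If $\alpha<1$ or $(2+\alpha)^{14}>p$, then $\Psi_p(r,w)\le15(r+w)$. In these remaining cases, the bound on the gap is matched by Proposition 1.

Taking $r=w$ in Corollaries 8 and 10(a) gives the factor announced in the abstract. Let $F(p)$ be the smallest number such that every problem with $p$ domains satisfies
$$
\sup_{\lambda\in\Lambda}\Phi(\lambda)\le F(p)\big(\mathfrak R(\Lambda)+\mathfrak W(\Lambda)+\varsigma(\Lambda)\big)
$$
with probability at least $\frac34$. Then $F(p)=\Theta(\log p/\log\log p)$.

## 6 Extension to VC classes

When complexity is measured by the VC-dimension, the logarithmic factor disappears, and the worst-case gap can be determined for each individual $\Lambda$. The upper bound below is a pointwise variant of what the chain rules of Maurer (2014) and Chu and Raginsky (2023) give. We include it together with a matching lower bound.

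**Theorem 11.** *Let $\mathcal G$ be $\{0,1\}$-valued with VC-dimension $d\ge2$, and let $t\ge1$. With probability at least $1-e^{-t}$, for all $\lambda\in\Lambda$,*
$$
\Phi(\lambda)\le C\big(\mathfrak W(\Lambda)+\theta_{\sqrt{d+t}}(\lambda)\big)\le C\big(\mathfrak W(\Lambda)+\|\lambda\|\sqrt{d+t}\big).
$$
*Conversely, for every $\Lambda$ and all sample sizes, there are distributions such that*
$$
\mathbb E\sup_{\lambda\in\Lambda}\Phi(\lambda)\ge c\Big(\mathfrak W(\Lambda)+\sup_{\lambda\in\Lambda}\theta_{\sqrt d}(\lambda)\Big).
$$

*Proof.* For any probability measure $Q$ and $0<\eta\le1$, the class $\mathcal G$ has an $\eta$-cover in $L_2(Q)$ of size at most $(C/\eta)^{Cd}$ (Haussler, 1995). For $u\ne0$, let $Q$ give mass $u_k^2/(m_k^2\|u\|^2)$ to $z_{k,i}$. Dudley's entropy bound then gives $\mathfrak R(u)\le C\sqrt d\,\|u\|$. Since also $\mathfrak R(u)\le\|u\|_1$, we have $\mathcal N_s\le C\theta_s$ for all $s\ge\sqrt d$.

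Repeat Step 1 of the proof of Theorem 6 with $\epsilon=0$, $K=2$, $d+t$ in place of $t$, and $L$ large enough that $s_L^2\ge4p$. This time, attach to each cell $A$ an arbitrary point of $\tau(A)$. Then $\Gamma\le6C_0\mathfrak W(\Lambda)$ by Lemma 5. Inequalities (5), (8) and (10) do not use the minimizing property, and they give the upper bound.

For the converse, let $d'=\lfloor d/2\rfloor$. Index $2d'$ shattered points by pairs $(a,y)\in[d']\times\{\pm1\}$, and let each $\mathcal D_k$ be uniform on them. For every $v\in\{\pm1\}^{d'}$, some $g\in\mathcal G$ equals $(1-v_ay)/2$ on these points. Fixing $v$ gives the lower bound $\mathfrak W(\Lambda)/2$, as in Proposition 1.

Now fix $\lambda$ and optimize over $v$. Let $\chi_{k,i}$ be the indicator that $z_{k,i}$ has first index $a=1$. By symmetry and Khintchine's inequality,
$$
\mathbb E\Phi(\lambda)\ge\frac{d'}{2\sqrt2}\,\mathbb E\Big(\sum_{k,i}\frac{\lambda_k^2}{m_k^2}\chi_{k,i}\Big)^{1/2}.
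$$
By duality, $\theta_{\sqrt d}(\lambda)=\sum_k\lambda_k\psi_k$ for some $\psi\in[0,1]^p$ with $\sum_km_k\psi_k^2\le d$. Let $Z=\sum_{k,i}\psi_k^2\chi_{k,i}$. By the Cauchy–Schwarz inequality, the square root above is at least $\sum_{k,i}\frac{\lambda_k\psi_k}{m_k}\chi_{k,i}/\sqrt Z$, with $0/0=0$.

We have $\mathbb P[\chi_{k,i}=1]=1/d'$ and $\mathbb E[Z\mid\chi_{k,i}=1]\le1+d/d'\le4$. Jensen's inequality thus gives $\mathbb E\Phi(\lambda)\ge\theta_{\sqrt d}(\lambda)/(4\sqrt2)$. ∎

## 7 Conclusion

We proved a learning bound for AFL that contains both guarantees of Mohri, Sivek and Suresh up to universal constants and can be polynomially smaller than both. Our lower bounds show that its dependence on the number of domains, the weighted Rademacher complexity and the width of $\Lambda$ is optimal in the worst case. We did not optimize the constants. The excess-risk lower bound concerns algorithms that return a member of $\mathcal H$, and we do not know whether improper algorithms can avoid the factor $\log p/\log\log p$.
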